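# A Sharp Particle Threshold for Learning a Static State via Gaussian Density Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy computed by density projection for a partially observable Markov decision process (POMDP) is run online with the projection particle filter. We determine how many particles the Gaussian version of this filter needs to learn a static state in $R^d$, given a Gaussian prior and additive, smooth, strongly log-concave observation noise. Let step $k$ use $N_k$ particles, with $N_k/k\to\beta<\infty$. If $\beta<d+1$, the filter converges to the true state with probability zero. If $N_k\ge(d+1)k$ for all large $k$, it converges to the true state almost surely on the event that its covariance tends to zero. This event always has positive probability, and it has probability one for Gaussian noise. On the same event, for $\beta>0$, we find the decay exponent of every covariance eigenvalue: one more direction collapses each time $\beta$ drops below one of $d+1,d,\ldots,2$. For Gaussian noise and $\beta>d+1$, the rescaled covariance has a Wishart limit. Finally, we give an example with zero projection error in which adding sufficient statistics makes a consistent filter inconsistent.

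## I. Introduction

The belief state of a continuous-state POMDP is a probability density, and a practical controller must replace it by finitely many numbers. Zhou, Fu and Marcus [18] do so by projecting it onto an exponential family. Online, they use a projection particle filter (PPF), a variant of the filter in [1]. It samples from the current density, weights the samples by the likelihood, and fits a new density by matching moments. For the Gaussian family, which is the one used in their experiments, this is the Gaussian particle filter of Kotecha and Djurić [10].

For bounded sufficient statistics and parameters confined to a compact set, [18, Theorem 2] bounds the filtering error by a projection term plus a multiple of $N^{-1/2}$. The coefficients grow exponentially with time. The authors conclude that the sample size should increase with time [18, Remark 5], but the required rate is left open. They also point out that resampling from a density avoids sample impoverishment, and that a larger family has a smaller projection error. We ask how much these advantages can deliver when the projection error is already zero.

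Static states are a well-known difficulty for particle methods [9], and Carmier et al. [4] study them for kernel resampling. Repeatedly fitting a Gaussian to its own samples is also known to destroy its variance, an effect called model collapse [15]. Xu et al. [17] and Ott [12] show that superlinear growth of the sample size prevents it, and Turgeman and Tirer [16] give a criterion when real data are mixed into the samples. In the PPF, however, data enter through Bayes' rule, and the covariance *should* tend to zero. The question is whether it does so too fast for the mean to reach the state.

The closest mathematics concerns random matrices. Newman [11] computed the Lyapunov exponents of Gaussian matrix products. Rider and Valkó [13] obtained an inverse Wishart law for an exponential functional of matrix Brownian motion. Gautié et al. [7] obtained that law, with its normalizability condition, for the continuum limit of a matrix Kesten recursion. The precision matrix of the PPF resembles their recursion, and their condition translates into $\beta>d+1$. These works have autonomous noise and no estimation error, whereas in the PPF the random matrices depend on the error through the weights.

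We analyze the weighted algorithm itself, for a static state and smooth, strongly log-concave noise. Among schedules with $N_k/k\to\beta$, the threshold for convergence to the state is exactly $\beta=d+1$, whatever the noise law. Below it, convergence has probability zero. With $(d+1)k$ particles it has positive probability, and probability one if the noise is Gaussian. To our knowledge, no sharp consistency threshold was previously known for this filter. The failure differs from weight collapse in high dimension [2], since it already occurs for $d=1$ and with nearly equal weights.

Section II gives the model and Section III the filter. Section IV states the threshold and describes the covariance on both sides of it. Section V treats an example with no projection error, and Section VI concludes. All proofs are in the Appendix.

## II. A POMDP with a Static State

Consider the system and observation equations
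$$x_{k+1}=x_k+a_k,\quad k\ge0,\qquad\qquad y_k=x_k+v_k,\quad k\ge1,$$
in $R^d$, where $x_0\sim\mathcal N(m_0,P_0)$ and $P_0$ is positive definite. The $v_k$ are i.i.d. and independent of $x_0$.

The actions are known translations, and both the exact filter and the PPF commute with translations. The filtering error therefore does not depend on the policy. We take $a_k=0$ and write $x$ for the state. The belief state $b_k$ is the conditional law of $x$ given $y_1,\ldots,y_k$.

*Assumption 1:* The noise has density $e^{-V}$, where $V\in C^2$ and $\alpha_0I\le\nabla^2V\le\alpha_1I$ for constants $0<\alpha_0\le\alpha_1<\infty$.

Inequalities between symmetric matrices refer to the semidefinite order.

## III. Gaussian Projection Particle Filtering

We use [18, Algorithm 4] with the Gaussian family and let the sample size vary.

*Algorithm 1:* Gaussian PPF. For $k=1,2,\ldots$:

- Step 1. Sampling: Set $\xi_i=m_{k-1}+P_{k-1}^{1/2}Z_i$ for $i=1,\ldots,N_k$, with fresh independent standard normal vectors $Z_i$.
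- Step 2. Bayes' updating: Set $w_i\propto e^{-V(y_k-\xi_i)}$, with $\sum_iw_i=1$.
- Step 3. Projection: Output $f_k=\mathcal N(m_k,P_k)$, where
$$m_k=\sum_iw_i\xi_i,\qquad P_k=\sum_iw_i(\xi_i-m_k)(\xi_i-m_k)^T.$$

*Assumption 2:* The sample sizes are deterministic, $N_k\ge d+1$, and $N_k/k\to\beta\in[0,\infty)$.

The bound $N_k\ge d+1$ makes $P_k$ invertible almost surely (a.s.). A constant sample size corresponds to $\beta=0$.

We call the filter *consistent* on a sample path if $f_k$ converges weakly to the point mass at $x$. This means that $m_k\to x$ and that the event
$$\mathcal C=\{P_k\to0\}$$
occurs. Assumptions 1 and 2 are in force throughout.

## IV. Analysis of the Sample Size

### A. Notations and Main Idea

*1) Notations:* Let
$$e_k=m_k-x,\quad\Lambda_k=P_k^{-1},\quad p_k=\operatorname{tr}P_k,\quad q_k=e_k^T\Lambda_ke_k,\quad Q_k=1+q_k,\quad H_k=\sum_{j\le k}\frac1{N_j}.$$
Let $L(z)=E[V(v_1-z)-V(v_1)]$. Then $L\in C^2$, $L(0)=0$, $\nabla L(0)=0$, and $\alpha_0I\le\nabla^2L\le\alpha_1I$.

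When discussing step $k$, we omit the index on quantities from time $k-1$. We also write $v=v_k$, $N=N_k$ and $\ell(\xi)=V(y_k-\xi)$, and set
$$\varrho=1+|v|+|e|,\qquad\delta=p^{1/2}\varrho.$$
Let $\mathcal F_k$ be generated by $x$ and all noises and particles up to time $k$, and let $\mathcal F_k'=\mathcal F_{k-1}\vee\sigma(v_k)$. In pathwise statements, constants may depend on the sample path.

As in the conceptual filter of [18], let $b'\propto e^{-\ell}f_{k-1}$ be the exact update of the current approximation. Its mean and covariance are $m'$ and $P'$, which define $e',\Lambda',q',Q'$. The sampling error $\Delta=(M,S-I)$ is defined by
$$m_k=m'+P'^{1/2}M,\qquad P_k=P'^{1/2}SP'^{1/2},\tag{1}$$
and $|\Delta|$ is its Euclidean norm.

*2) Main Idea:* Suppose that the noise were standard normal and that $S$ were an unweighted sample covariance. A diagonal entry $\lambda$ of $\Lambda$ would then evolve as
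$$\lambda\ \underset{updating}{\longrightarrow}\ \lambda+1\ \underset{sampling}{\longrightarrow}\ (\lambda+1)\,N/\chi^2_{N-d}.$$
The logarithm of the last factor has mean about $(d+1)/N$. Sampling alone would thus produce precision $k^{(d+1)/\beta}$, while the data justify only precision $k$. For $\beta<d+1$, the gain of the filter in some direction becomes summable.

A proof must overcome two difficulties. The weights may initially be far from equal. Moreover, the collapsing direction is random and depends on the error, so the error might avoid it and vanish through the other directions. We handle the first with a covariance inequality valid for every observation. We handle the second by showing that $q_k$ grows as fast as the largest eigenvalue of $\Lambda_k$.

### B. Preliminary Estimates

Lemma 1 controls the covariance however degenerate the weights are.

*Lemma 1:* If $3(\alpha_1-\alpha_0)p\le1$, then
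$$E[P_k\mid\mathcal F_k']\le P-\frac1{10}\left(P-(\Lambda+\alpha_0I)^{-1}\right)-\frac{P}{10N}.\tag{2}$$
Consequently:

(a) A.s. on $\mathcal C$, $p_k=O(k^{-1}\log^2k)$. If $\beta=0$, then also $p_k=O(k^{-n})$ for every $n$.

(b) $\Pr(\mathcal C)$ is positive and at least $1-3(\alpha_1-\alpha_0)p_0$. For Gaussian noise, $\Pr(\mathcal C)=1$.

Lemmas 2 and 3 describe the two halves of a step.

*Lemma 2:* We have $\Lambda'=\Lambda+J$ with $\alpha_0I\le J\le\alpha_1I$, and $e'=e-Pg$ with $g=\int\nabla\ell\,db'$. If $\alpha_1p\le1/2$, then $|g+\nabla V(v-e)|\le C\delta$, where $C$ depends only on $V$.

Let $Z$ be standard normal and $G=ZZ^T-I$. For a smooth function $\varphi$ of $\Delta$, define
$$\mathcal A\varphi=D\varphi(0)[(0,-I)]+\tfrac12E\,D^2\varphi(0)[(Z,G),(Z,G)].$$

*Lemma 3:* There are $\delta_0,C>0$, depending only on $V$, with the following property. Suppose that $\delta\le\delta_0$, that $\varphi(0)=0$, and that the derivatives of $\varphi$ of orders one to three are bounded by $K$ on $\{|\Delta|\le1/2\}$. Then, conditionally on $\mathcal F_k'$,
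$$E\min(|\Delta|^4,1)\le CN^{-2},\qquad\left|N\,E[\varphi(\Delta);|\Delta|\le\tfrac12]-\mathcal A\varphi\right|\le CK(\delta+N^{-1/2}).$$

Lemmas 4 and 5 follow the error, first in a fixed metric and then in the filter's own metric.

*Lemma 4:* Let $\beta>0$ and $\eta\in(0,1)$. For $k\ge1$ put
$$R_k=L(e_k)+k^{\eta-1},\qquad\chi_k=\nabla L(e_k)^TP_k\nabla L(e_k)/R_k.$$
A.s. on $\mathcal C$, the sequence $R_k\exp(\sum_{j<k}\chi_j)$ has a finite limit. In particular, $L(e_k)$ converges, and $\sum\chi_k<\infty$ if the limit of $L(e_k)$ is positive.

*Lemma 5:* Let $\beta>0$. There is a martingale $\mathcal M_k$ with bounded increments for which the following holds a.s. on $\mathcal C\cap\{\sum(p_k+1/k)/Q_k<\infty\}$. Its predictable variation is $2H_k+O(1)$, and
$$\log Q_k=(d+1)H_k+\mathcal M_k-\sum_{j<k}D_j+O(1),\tag{3}$$
where
$$-C|e_j|^2\le Q_jD_j\le2e_j^T\nabla L(e_j)-\tfrac12\alpha_0|e_j|^2.\tag{4}$$

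### C. The Threshold

We first determine the spectrum. For $\beta>0$, let $\gamma_i=(d+2-i)/\beta$.

*Theorem 1:* Under Assumptions 1 and 2 with $\beta>0$, a.s. on $\mathcal C$ the $i$th smallest eigenvalue of $P_k$ equals
$$k^{-\max(1,\gamma_i)+o(1)},\qquad i=1,\ldots,d.$$

All eigenvalues of the covariance of $b_k$ have order $1/k$. The number of directions in which the PPF is overconfident by a power of $k$ is therefore the number of integers in $\{2,\ldots,d+1\}$ that exceed $\beta$. Our main result says that one such direction is enough to prevent consistency.

*Theorem 2:* Let Assumptions 1 and 2 hold.

(a) If $\beta<d+1$, then $\liminf_k|m_k-x|>0$ a.s. on $\mathcal C$. Hence the filter is consistent with probability zero.

(b) If $N_k\ge(d+1)k$ for all large $k$, then $m_k\to x$ a.s. on $\mathcal C$. Hence the filter is consistent with positive probability, and with probability one if the noise is Gaussian.

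*Remark 1:* Part (b) includes the critical schedule $N_k=(d+1)k$. Part (a) includes $N_k=n_0+\lceil\beta k\rceil$, however large $n_0$ is.

Above the threshold, the covariance has the right order but remains random.

*Theorem 3:* Let the noise be standard normal, and let Assumption 2 hold with $\beta>d+1$. Then $kP_k$ converges in distribution to the Wishart law with density
$$\pi(\Sigma)\propto(\det\Sigma)^{\beta-d-2}e^{-\beta\operatorname{tr}\Sigma}\tag{5}$$
on the positive definite matrices.

*Remark 2:* The mean of (5) is $(1-\frac{d+3}{2\beta})I$. The corresponding limit for the exact filter is the constant $I$.

## V. An Example with Zero Projection Error

Let the noise be standard normal and $P_0$ diagonal. Exact updating preserves the Gaussian family, so the initial error and the projection error of [18] both vanish. The quantity bounded in [18, Theorem 2] is
$$\mathcal E_k=\sup_{\|\phi\|_\infty\le1}E\big[\,|\langle b_k-f_k,\phi\rangle|\ \big|\ y_1,\ldots,y_k\big],$$
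which is at most $2$.

*Corollary 1:* In this example, $\mathcal E_k\to2$ a.s. if $\beta<d+1$. If $d+1<\beta<\infty$, then $\mathcal E_k$ does not tend to zero in probability.

*Remark 3:* Gaussian sufficient statistics are unbounded, and here the parameters leave every compact set. Corollary 1 therefore does not contradict [18, Theorem 2]. It limits every extension of that theorem which covers the Gaussian family on this model: with $\beta<d+1$, no bound is asymptotically better than the trivial one.

The Gaussians with diagonal covariance form a smaller exponential family, which also has zero projection error here. Its PPF keeps only the diagonal of $P_k$ in Step 3.

*Corollary 2:* In this example, let $d\ge2$ and $N_k=2k+d$. The PPF for the diagonal family is consistent with probability one. The PPF for the full Gaussian family is consistent with probability zero.

## VI. Conclusion

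For a static state and smooth, strongly log-concave noise, the Gaussian PPF has a consistency threshold at $(d+1)k$ particles. The threshold comes from the repeated estimation of the covariance. It persists when the projection is exact, and it can rise when sufficient statistics are added.

We have not shown that $\Pr(\mathcal C)=1$ for non-Gaussian noise; the lower bound does not need this. We also leave open schedules that approach $(d+1)k$ from below, and we do not treat process noise or covariance inflation.

## VII. Appendix

We use the following standard results.

- **(F1)** For a density proportional to $e^{-U}$ with $U\in C^2$ and $\nabla^2U>0$, the covariance is at most $E[(\nabla^2U)^{-1}]$ (Brascamp–Lieb [3]). If $\nabla^2U$ is bounded, the inverse covariance is at most $E\nabla^2U$ (Cramér–Rao).
- **(F2)** Let $X_k\ge0$ and $E[X_k\mid\mathcal F_{k-1}]\le(1+\epsilon_k)X_{k-1}+\epsilon_k'$, with $\epsilon_k,\epsilon_k'\ge0$ predictable. Then $X_k$ has a finite limit a.s. on $\{\sum(\epsilon_k+\epsilon'_k)<\infty\}$ [14].
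- **(F3)** A series of martingale differences converges a.s. on the event that the conditional variances are summable. By summation by parts, its partial sums are $o(\log k)$ where the variances are $O(1/k)$, and its tails are $O(k^{-c/3})$ where they are $O(k^{-1-c})$.
- **(F4)** A martingale with bounded increments satisfies $\liminf\mathcal M_k/\langle\mathcal M\rangle_k^{1/2}=-\infty$ a.s. on $\{\langle\mathcal M\rangle_\infty=\infty\}$, by the law of the iterated logarithm [6].

To evaluate $\mathcal A$, note that $Z$ and $G$ are uncorrelated. For a vector $z$ and a $d\times r$ matrix $B$ with orthonormal columns,
$$EG^2=(d+1)I,\qquad E(z^TGz)^2=2|z|^4,\qquad E\operatorname{tr}[(B^TGB)^2]=r(r+1).\tag{6}$$

***Proof of Lemma 1:*** Condition on $\mathcal F_k'$, and start from
$$P_k=\tfrac12\sum_{i\ne j}w_iw_j(\xi_i-\xi_j)(\xi_i-\xi_j)^T.$$
Fix a pair and write $\xi_i=c+t$, $\xi_j=c-t$. Given $c$ and the other particles, $t$ has density proportional to $e^{-t^T\Lambda t}$. Put
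$$h=\frac{\ell(c-t)-\ell(c+t)}2,\qquad\bar\ell=\frac{\ell(c-t)+\ell(c+t)}2,\qquad\rho=\sum_{n\ne i,j}e^{-\ell(\xi_n)}.$$
Then $w_iw_j=e^{-2U(t)}$, where $U=\log(e^h+e^{-h}+\rho e^{\bar\ell})$ is even in $t$.

The three terms in this sum have proportions $w_i$, $w_j$ and $1-\omega$, where $\omega=w_i+w_j$. The Hessian of the logarithm of a sum of exponentials is at least the weighted mean of the Hessians of the exponents. Hence
$$\Lambda+\nabla^2U\ge(1-\omega)(\Lambda+\alpha_0I)+\omega\left(\Lambda-\tfrac{\alpha_1-\alpha_0}2I\right)\ge(1-\omega)P_*^{-1}+\tfrac56\omega\Lambda,$$
where $P_*=(\Lambda+\alpha_0I)^{-1}$. Apply (F1) to the centered density proportional to $e^{-t^T\Lambda t-2U}$, and use convexity of the inverse. This gives
$$E[2w_iw_j\,tt^T]\le E\left[w_iw_j\left((1-\omega)P_*+\tfrac65\omega P\right)\right].$$

Let $\sigma=\sum w_i^2\ge1/N$ and $\tau=\sum_{i\ne j}w_iw_j(w_i+w_j)\le\min(2\sigma,1-\sigma)$. Summing over pairs bounds $EP_k$ by the expectation of
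$$(1-\sigma+\tfrac\tau5)P-(1-\sigma-\tau)(P-P_*)\le(1-\tfrac{3\sigma}5)P-\tfrac{1-3\sigma}{10}(P-P_*).$$
Since $0\le P-P_*\le P$, the right side is at most $(1-\frac{3\sigma}{10})P-\frac1{10}(P-P_*)$. This proves (2).

(a) Fix $n$ and $K>0$ with $3(\alpha_1-\alpha_0)K\le1$. For $k\ge n$ let $\tilde p_k=p_k1\{p_n,\ldots,p_k\le K\}$. By (2), this is a nonnegative supermartingale, and $E\tilde p_k\le Ce^{-H_k/10}$. If $\beta=0$, this bound decays faster than every power of $k$, and so does $\tilde p_k$ by Borel–Cantelli.

In general, Jensen's inequality gives $\operatorname{tr}(P-P_*)\ge\alpha_0p^2/(d+\alpha_0p)$, which is convex in $p$. Hence $E\tilde p_k\le E\tilde p_{k-1}-c(E\tilde p_{k-1})^2$ for some $c>0$, and so
$$E\tilde p_k=O(1/k).\tag{7}$$
The maximal inequality yields $\Pr(\sup_{k\ge2^j}\tilde p_k>j^22^{-j})=O(j^{-2})$. Thus $\tilde p_k=O(k^{-1}\log^2k)$ a.s. On $\mathcal C$, there is an $n$ for which $\tilde p_k=p_k$ for all $k\ge n$.

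(b) Take $n=0$ and $K=1/(3(\alpha_1-\alpha_0))$, allowing $K=\infty$. The process $p_k$, stopped when it first exceeds $K$, is a supermartingale. It exceeds $K$ with probability at most $p_0/K$, and otherwise $p_k=\tilde p_k\to0$. Since $\Pr(p_1<K/2)>0$, the same argument from time $1$ gives $\Pr(\mathcal C)>0$. Finally, the algorithm commutes with linear changes of coordinates, so for Gaussian noise we may take $\alpha_0=\alpha_1$. □

***Proof of Lemma 2:*** The bounds on $J$ are (F1). Integrating the gradient of the density $b'$ gives $\Lambda(m'-m)+g=0$. Finally,
$$|g-\nabla\ell(m)|\le\alpha_1\int|\xi-m|\,b'(d\xi)\le\alpha_1(p|g|+p^{1/2}),$$
and $\nabla\ell(m)=-\nabla V(v-e)=O(\varrho)$. This gives first $|g|\le C\varrho$ and then the claim. □

***Proof of Lemma 3:*** Condition on $\mathcal F'_k$. For $\xi=m+P^{1/2}Z$ and $\delta\le1$, convexity and the Hessian bound give
$$-C\delta(1+|Z|^2)\le\ell(m)-\ell(\xi)\le C\delta|Z|.$$
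For small $\delta$, the normalized weight $W=e^{-\ell(\xi)}/Ee^{-\ell(\xi)}$ therefore satisfies $\|W-1\|_{L^n}\le C_n\delta$ for every $n$.

It follows that $P^{-1/2}(m'-m)=O(\delta)$ and $P^{-1/2}P'P^{-1/2}=I+O(\delta)$. Thus $X=P'^{-1/2}(\xi-m')$ differs from an orthogonal image of $Z$ by $O(\delta)$ in every $L^n$. The vector
$$Y=(Y_0,Y_1,Y_2)=\big(W-1,\ WX,\ W(XX^T-I)\big)$$
has mean zero and bounded moments of each order. Its covariance is within $O(\delta)$ of that of $(0,Z,G)$.

Let $\bar Y$ be its average over the particles, so that $E|\bar Y|^n\le C_nN^{-n/2}$ for $n\ge2$. We have
$$M=\frac{\bar Y_1}{1+\bar Y_0},\qquad S-I=\frac{\bar Y_2}{1+\bar Y_0}-MM^T.$$
The event $\{|\bar Y|>1/8\}$ has probability $O(N^{-n})$ for every $n$. Off this event, $|\Delta|\le2|\bar Y|$ and
$$\Delta=(\bar Y_1-\bar Y_0\bar Y_1,\ \bar Y_2-\bar Y_0\bar Y_2-\bar Y_1\bar Y_1^T)+O(|\bar Y|^3).$$
The first claim follows. For the second, insert this expansion into the second-order Taylor formula for $\varphi$ and take expectations. □

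***Proof of Lemma 4:*** We begin with a crude bound. The weights decrease with $\ell(\xi_i)$, so
$$\ell(m_k)\le\sum_iw_i\ell(\xi_i)\le\frac1N\sum_i\ell(\xi_i).$$
Given $\mathcal F_k'$, the right side has mean at most $\ell(m)+\alpha_1p/2$. The function $z\mapsto L(z)-V(v-z)$ has Lipschitz constant at most $C(1+|v|)$, and $|m_k-m|\le p^{1/2}\max_i|Z_i|$. Therefore
$$E[L(e_k)\mid\mathcal F_{k-1}]\le L(e)+C\left(p+\sqrt{p\log N}\right).$$
Applying (F2) to $k^{-0.6}L(e_k)$ and using Lemma 1(a), we get $|e_k|=O(k^{0.3})$ a.s. on $\mathcal C$. Hence $p^{1/2}(1+\log k+|e|)\le k^{-1/6}$ eventually.

*Truncation.* For large $k$ define
$$T_k'=\{|v|\le\log k,\ \delta\le k^{-1/6}\},\qquad T_k=T_k'\cap\{|\Delta|\le1/2\},$$
and take these events to be empty for small $k$. The noise has Gaussian tails. By Lemma 3 and Borel–Cantelli, a.s. on $\mathcal C$ we have $\Pr(T_k^c\mid\mathcal F_{k-1})=O(k^{-2})$, and $T_k$ occurs for all large $k$.

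From now on, increments are truncated before conditional moments are taken. An updating increment is multiplied by $1_{T_k'}$, and a sampling or full-step increment by $1_{T_k}$. On $\mathcal C$, this changes only finitely many increments.

Since $e_k-e=-Pg+P'^{1/2}M$, Lemmas 2 and 3 give, for the truncated increment,
$$E[e_k-e\mid\mathcal F_{k-1}]=-P\nabla L(e)+O\big(k^{-3/2+o(1)}(1+|e|)\big),$$
$$E[|e_k-e|^2\mid\mathcal F_{k-1}]\le k^{-2+o(1)}(1+|e|^2).$$
Now use Taylor's formula for $L$ and the bound $|e|k^{(\eta-1)/2}\le CR$. This gives
$$E[1_{T_k}(R_k/R-1)\mid\mathcal F_{k-1}]\le-\chi_{k-1}+k^{-1-\eta/2+o(1)}.$$
By (F2) and $1+t\le e^t$, the product $\prod_{2\le j\le k}\big(1+1_{T_j}(R_j/R_{j-1}-1)\big)e^{\chi_{j-1}}$ has a finite limit a.s. on $\mathcal C$. It is eventually a fixed positive multiple of $R_k\exp(\sum_{j<k}\chi_j)$. □

***Proof of Lemma 5:*** By Lemma 4, $e_k$ is bounded. For the updating step, Lemma 2 gives
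$$q'-q=-2e^Tg+g^TPg+e'^TJe'=2e^T\nabla V(v-e)+e^TJe+O\big((|e|p^{1/2}+p)\varrho^2\big).$$
Since $|e|^2\le pq$, we obtain $(q'-q)^2/Q^2\le C\varrho^4p/Q$. In particular, $Q'/Q\to1$ uniformly on $T_k'$. The truncated increment $\log(Q'/Q)$ thus has conditional second moment $O(p/Q)$ and conditional mean
$$\frac{-2e^T\nabla L(e)+e^TE[J\mid\mathcal F_{k-1}]e+O(|e|p^{1/2}+p)}Q+O(k^{-2}).$$
Its martingale part converges by (F3). Also, $C|e|p^{1/2}\le\alpha_0|e|^2/2+C'p$. Up to an absolutely summable term, the mean is therefore $-D_{k-1}$ for some $D_{k-1}$ satisfying (4).

For the sampling step put $z=P'^{-1/2}e'$, so that $|z|^2=q'$. By (1), $\log(Q_k/Q')=\varphi(\Delta)$, where
$$\varphi=\log\frac{1+(z+M)^TS^{-1}(z+M)}{1+|z|^2}.$$
On $\{|\Delta|\le1/2\}$, this function and its first three derivatives are bounded uniformly in $z$. Expanding $S^{-1}$ to second order and using (6),
$$\mathcal A\varphi=\frac{(d+2)q'+d}{Q'}-\frac{2q'+q'^2}{Q'^2}=d+\frac{q'^2}{Q'^2},\qquad\mathcal A(\varphi^2)=\frac{4q'+2q'^2}{Q'^2}.$$
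By Lemma 3, the truncated increment has conditional mean $(d+1)/N$ and variance $2/N$, up to errors $O((Q^{-1}+k^{-1/6})/k)$. These errors are summable. Take $\mathcal M$ to be the sum of these increments, centered given $\mathcal F_k'$. □

***Proof of Theorem 1:*** Put $\Gamma_r=\sum_{i\le r}\gamma_i$ and $A_r=\sum_{i\le r}\max(1,\gamma_i)$. Write $\Lambda[\mathcal I]$ for the principal minor with index set $\mathcal I$, with $\Lambda[\emptyset]=1$. We show by induction on $r=|\mathcal I|$ that
$$\Lambda_k[\mathcal I]=k^{A_r+o(1)}.\tag{8}$$

By (1), $\Lambda_k[\mathcal I]=\theta_k\Lambda'[\mathcal I]$, where $\theta_k=\det(B^TS^{-1}B)$. Here the columns of $B$ are an $\mathcal F_k'$-measurable orthonormal basis for the span of the columns of $P'^{-1/2}$ indexed by $\mathcal I$. By (6),
$$\mathcal A\log\det(B^TS^{-1}B)=r+r(d+1)-\tfrac12r(r+1)=\beta\Gamma_r.$$
Lemma 3 and (F3) give $\Pi_k:=\prod_{j\le k}\theta_j=k^{\Gamma_r+o(1)}$.

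Next let $F_k=\Lambda'[\mathcal I]-\Lambda[\mathcal I]$. Principal minors are monotone in the semidefinite order, and
$$(\Lambda+\alpha I)[\mathcal I]=\sum_{\mathcal J\subseteq\mathcal I}\alpha^{r-|\mathcal J|}\Lambda[\mathcal J].$$
Lemma 2 and the induction hypothesis therefore give $F_k=k^{A_{r-1}+o(1)}$. Solving the recursion,
$$\Lambda_k[\mathcal I]=\Pi_k\Big(\Lambda_0[\mathcal I]+\sum_{j\le k}F_j/\Pi_{j-1}\Big)=k^{\max(\Gamma_r,\,A_{r-1}+1)+o(1)}.$$
The maximum equals $A_r$, because $\gamma_i$ decreases in $i$. This proves (8).

The sum of all principal minors of order $r$ is within a factor $2^d$ of the product of the $r$ largest eigenvalues of $\Lambda_k$. Taking ratios of consecutive products completes the proof. □

***Proof of Theorem 2:*** We first record two inequalities. By Cauchy–Schwarz,
$$Q_k\chi_k\ge\big(e_k^T\nabla L(e_k)\big)^2/R_k.\tag{9}$$

Given the observations and particles up to time $k$, the state has law $b_k$. Its negative log-density is convex, with Hessian at most $Ck\,I$. Expansion at the mode shows that its conditional density on any line is at most $C\sqrt k$. Hence, if $u_k$ is a unit eigenvector for the largest eigenvalue of $\Lambda_k$,
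$$\Pr(|u_k^Te_k|\le t)\le Ct\sqrt k.\tag{10}$$

*Part (a) for $\beta=0$.* Eventually $\max_i|Z_i|\le k$ at step $k$. By Lemma 1(a), a.s. on $\mathcal C$ the mean $m_k$ converges with remainder $O(k^{-3})$. If the limit is $x$, then $|e_k|\le k^{-2}$ eventually. By (10), this has probability zero.

*Part (a) for $\beta>0$.* Put $\gamma=\gamma_1>1$ and $\eta=\min(\gamma-1,1)/8$. Since $L(e_k)$ converges, it suffices to reach a contradiction a.s. on $\mathcal C\cap\{e_k\to0\}$.

Step 1: Lemma 5 applies. Call $k$ exceptional if $|u_k^Te_k|\le k^{-1/2-2\eta}$. By (10), the sum of $k^{\eta-1}$ over exceptional $k$ has finite expectation. For all other large $k$, Theorem 1 gives $Q_k\ge k^{\gamma-1-4\eta-o(1)}\ge k^{2\eta}$. Thus
$$\sum_kk^{\eta-1}/Q_k<\infty.\tag{11}$$
By Lemma 1(a), this implies the hypothesis of Lemma 5.

Step 2: $Q_k=k^{\gamma+o(1)}$. Let $h_k=e_k^T\nabla L(e_k)$. As $e_k\to0$, we have $L(e_k)=h_k/2+o(|e_k|^2)$. By (9) and (4), for large $k$,
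$$Q_k\chi_k\ge4h_k-4R_k=2h_k+o(|e_k|^2)-4k^{\eta-1}\ge Q_kD_k-4k^{\eta-1}.$$
Together with (11) and Lemma 4, this gives $\sum_{j<k}D_j\le-\log R_k+C$. In (3), we have $(d+1)H_k\sim\gamma\log k$ and $\mathcal M_k=o(\log k)$. Therefore
$$R_k/Q_k\le k^{-\gamma+o(1)}.$$
Since $\gamma>1$, it follows that $\sum|e_k|^2/Q_k<\infty$. Then $\sum|D_k|<\infty$ by (4), and (3) gives the claim.

Step 3: $Q_k\le k^{\gamma-c}$ eventually, for some $c>0$. For a coordinate vector $u$ set
$$\lambda=u^T\Lambda u,\qquad s=u^T\Lambda e/\lambda,\qquad q^\perp=q-\lambda s^2.$$
By (8), $\lambda=k^{\gamma+o(1)}$. Hence $|s|\le(q/\lambda)^{1/2}\le k^{o(1)}$.

Let $\bar\gamma=\max(1,d/\beta)$, so that $\bar\gamma<\gamma$. The product $\lambda q^\perp$ is the Gram determinant of $\Lambda^{1/2}u$ and $\Lambda^{1/2}e$. It vanishes if $d=1$. Otherwise it is at most $|e|^2$ times the product of the two largest eigenvalues of $\Lambda$. Theorem 1 gives
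$$q^\perp\le k^{\bar\gamma+o(1)}.\tag{12}$$
The primed quantities obey the same bounds, because $e'$ is bounded and eventually $\Lambda\le\Lambda'\le2\Lambda$.

We now show that $s_k$ converges at a polynomial rate. Since $\Lambda'e'=\Lambda e-g+Je'$, the updating increment is
$$s'-s=\frac{u^T(Je'-g)-s\,u^TJu}{\lambda'}=O(k^{-\gamma+o(1)}).$$
For the sampling increment, let $\nu=P'^{-1/2}u/\sqrt{\lambda'}$, which is a unit vector. Decompose $P'^{-1/2}e'=\sqrt{\lambda'}s'\nu+z^\perp$. Then $\nu^Tz^\perp=0$ and $|z^\perp|^2=q'^\perp$. By (1),
$$s_k-s'=\frac{\nu^TS^{-1}(z^\perp+M)}{\sqrt{\lambda'}\;\nu^TS^{-1}\nu}.$$
This function of $\Delta$ vanishes at $0$. By (12), Lemma 3 applies to it with
$$K=C(1+|z^\perp|)/\sqrt{\lambda'}\le k^{-(\gamma-\bar\gamma)/2+o(1)}.$$
The truncated increment has conditional mean $O(K/k)$ and variance $O(K^2/k)$. By (F3), $s_k=s_\infty+O(k^{-c'})$ for some $c'>0$. This holds for each of the $d$ coordinate vectors.

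At each time, some diagonal entry of $\Lambda_k$ is at least $\|\Lambda_k\|/d$, and for that coordinate $|s_k|\le d|e_k|$. One coordinate has this property infinitely often. Since $e_k\to0$, it has $s_\infty=0$. For that coordinate,
$$q_k=\lambda_ks_k^2+q_k^\perp\le k^{\gamma-2c'+o(1)}+k^{\bar\gamma+o(1)}.$$
This contradicts Step 2 and proves (a).

*Part (b).* Work on $\mathcal C\cap\{\lim L(e_k)>0\}$. There $\sum\chi_k<\infty$ by Lemma 4. Convexity gives $e^T\nabla L(e)\ge L(e)$, so (9) implies $\sum1/Q_k<\infty$. Lemma 5 applies, and $\sum|D_k|<\infty$. Since $(d+1)H_k\le\log k+C$, we obtain
$$\log Q_k\le\log k+\mathcal M_k+C.$$
On the other hand, Lemma 1(a) gives $Q_k\ge|e_k|^2/p_k\ge ck/\log^2k$. Hence $\mathcal M_k\ge-2\log\log k-C$. This contradicts (F4), because $\langle\mathcal M\rangle_k\sim(2/\beta)\log k$. The statements about probabilities follow from Lemma 1(b). □

***Proof of Theorem 3:*** Here $J=I$ and $\Pr(\mathcal C)=1$. Put $\Sigma_k=kP_k$.

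We first prove tightness in the open cone of positive definite matrices. By (7) with $n=0$ and $K=\infty$, $E\operatorname{tr}\Sigma_k$ is bounded. In the notation of the proof of Theorem 1, a diagonal entry of $\Lambda_k$ equals
$$\lambda_k=\lambda_0\Pi_k+\sum_{j\le k}\Pi_k/\Pi_{j-1}.$$
Fix $\gamma'\in(\gamma_1,1)$. Beyond a deterministic index, the truncated $\log\theta_j$ has conditional mean at most $\gamma'/j$ and variance at most $C/j$, with $C$ deterministic.

Consider the range of $j\le k$ with $\log(k/j)\le2^n$. By Doob's inequality, the martingale part oscillates by more than $t2^{3n/4}$ on this range with probability at most $Ct^{-2}2^{-n/2}$. Sum over $n$, and recall that truncation changes finitely many terms. We obtain a tight sequence $K_k$ such that
$$\log(\Pi_k/\Pi_{j-1})\le\gamma'\log(k/j)+K_k(1+\log(k/j))^{3/4},\qquad1\le j\le k.$$
Since $\sum_{j\le k}(k/j)^{(1+\gamma')/2}=O(k)$, the sequence $\lambda_k/k$ is tight. Thus both $\Sigma_k$ and $\Sigma_k^{-1}$ are tight.

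Next, $P'=P-P^2+O(p^3)$. By (1) and Lemma 3, the following hold given $\mathcal F_k'$ on $T_k'$, uniformly for $\Sigma=\Sigma_{k-1}$ in compact sets:

- The truncated increment of $\Sigma_k$ has mean $k^{-1}[(1-1/\beta)\Sigma-\Sigma^2+o(1)]$.
- Its trace against a symmetric matrix $A$ has variance $k^{-1}[(2/\beta)\operatorname{tr}(A\Sigma A\Sigma)+o(1)]$.
- Its fourth moment is $O(k^{-2})$.

The inverse of the diffusion with these coefficients is the process studied in [7], and we verify its invariant law directly. Equip the cone with the complete metric $\operatorname{tr}[(\Sigma^{-1}d\Sigma)^2]$ and the measure $(\det\Sigma)^se^{-\beta\operatorname{tr}\Sigma}d\Sigma$. With symmetric derivatives, $\sum_{l,n}\partial_{ln}(\Sigma_{il}\Sigma_{jn})=(d+1)\Sigma_{ij}$. The weighted Laplacian therefore maps $\Sigma$ to $(d+1+s)\Sigma-\beta\Sigma^2$. For $s=\beta-d-2$, it equals $\beta$ times the generator of our diffusion.

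This measure is proportional to $\pi$, and it is finite because $\beta>d+1$. On a complete connected manifold of finite measure, the diffusion does not explode, and its transition law $\mathcal P_t(\Sigma,\cdot)$ tends to the normalized measure in total variation [8]. The distance is continuous in $\Sigma$ and nonincreasing in $t$, so the convergence is uniform on compact sets.

Finally, we use the diffusion approximation theorem [5, Theorem 7.4.1]. It gives weak convergence when initial laws converge, drifts and covariances converge locally, jumps vanish, and the limiting martingale problem is well posed. The probability of any truncation after time $n$ tends to zero with $n$. Apply the theorem between times $\lfloor ke^{-t}\rfloor$ and $k$, on a logarithmic time scale. Every subsequential limit law of $\Sigma_k$ then has the form $\nu_t\mathcal P_t$ for each $t$, where the laws $\nu_t$ form a tight family. Letting $t\to\infty$ identifies the limit as $\pi$. □

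***Proof of Corollary 1:*** The exact mean $m_k^*$ tends to $x$ a.s., and the exact covariance is $(\Lambda_0+kI)^{-1}$.

Let $\beta<d+1$. Take $\phi_k=1$ on the ball of radius $k^{-1/3}$ about $m_k^*$, and $\phi_k=-1$ elsewhere. By Lemma 1(b) and Theorem 2(a), $\langle b_k-f_k,\phi_k\rangle\to2$ a.s. Bounded convergence, conditionally on the observations, gives $\mathcal E_k\to2$.

Let $\beta>d+1$, and fix a unit vector $u$. Use the test functions $\cos(\sqrt k\,u^T\xi)$ and $\sin(\sqrt k\,u^T\xi)$, and compare the moduli of the two characteristic functions. If $\mathcal E_k\to0$ in probability, then $ku^TP_ku\to1$ in probability. This contradicts Theorem 3. □

***Proof of Corollary 2:*** The second claim is Theorem 2(a), since $\beta=2<d+1$.

For the first, discarding off-diagonal entries preserves the trace. The trace bounds of Lemma 1, the crude bound on $e_k$, and the truncation therefore remain valid, with $S$ defined from the full weighted covariance. The matrix $P'$ is diagonal. Coordinate $i$ thus undergoes the exact scalar update, followed by (1) with sampling error $(M_i,S_{ii}-1)$. On functions of this pair, $\mathcal A$ coincides with its one-dimensional version. The proofs of Lemmas 4 and 5 and of Theorem 2(b) now apply to each coordinate with $d=1$, and $N_k\ge2k$. □

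## References

[1] B. Azimi-Sadjadi and P. S. Krishnaprasad, "Approximate Nonlinear Filtering and its Application in Navigation," *Automatica*, vol. 41, no. 6, pp. 945-956, 2005.

[2] T. Bengtsson, P. Bickel, and B. Li, "Curse-of-Dimensionality Revisited: Collapse of the Particle Filter in Very Large Scale Systems," arXiv:0805.3034, 2008.

[3] H. J. Brascamp and E. H. Lieb, "On Extensions of the Brunn-Minkowski and Prékopa-Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation," *Journal of Functional Analysis*, vol. 22, pp. 366-389, 1976.

[4] P. Carmier, O. Kyrgyzov, and P.-H. Cournède, "A Critical Analysis of Resampling Strategies for the Regularized Particle Filter," arXiv:1705.04219, 2017.

[5] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[6] D. A. Freedman, "On Tail Probabilities for Martingales," *The Annals of Probability*, vol. 3, pp. 100-118, 1975.

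[7] T. Gautié, J.-P. Bouchaud, and P. Le Doussal, "Matrix Kesten Recursion, Inverse-Wishart Ensemble and Fermions in a Morse Potential," arXiv:2101.08082, 2021.

[8] A. Grigor'yan, *Heat Kernel and Analysis on Manifolds*, American Mathematical Society, 2009.

[9] N. Kantas, A. Doucet, S. S. Singh, J. Maciejowski, and N. Chopin, "On Particle Methods for Parameter Estimation in State-Space Models," *Statistical Science*, vol. 30, no. 3, pp. 328-351, 2015.

[10] J. H. Kotecha and P. M. Djurić, "Gaussian Particle Filtering," *IEEE Transactions on Signal Processing*, vol. 51, no. 10, pp. 2592-2601, 2003.

[11] C. M. Newman, "The Distribution of Lyapunov Exponents: Exact Results for Random Matrices," *Communications in Mathematical Physics*, vol. 103, pp. 121-126, 1986.

[12] J. Ott, "Context Collapse: In-Context Learning and Model Collapse," arXiv:2601.00923, 2026.

[13] B. Rider and B. Valkó, "Matrix Dufresne Identities," *International Mathematics Research Notices*, 2016.

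[14] H. Robbins and D. Siegmund, "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications," in *Optimizing Methods in Statistics*, Academic Press, pp. 233-257, 1971.

[15] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal, "AI Models Collapse When Trained on Recursively Generated Data," *Nature*, vol. 631, pp. 755-759, 2024.

[16] R. Turgeman and T. Tirer, "Model Collapse Is Avoidable Even as Real Data Vanishes: A Sharp Criterion for Iterative Gaussian Estimation," arXiv:2611.00259, 2026.

[17] S. Xu, H. He, and G. Cheng, "A Probabilistic Perspective on Model Collapse," arXiv:2505.13947, 2025.

[18] E. Zhou, M. C. Fu, and S. I. Marcus, "Solving Continuous-State POMDPs via Density Projection," *IEEE Transactions on Automatic Control*, vol. 55, no. 5, pp. 1101-1116, 2010. Statement numbers refer to the preprint.
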